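\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\numberwithin{equation}{section}

\begin{document}

\title[Global inversion by bisection]{Global inversion of nonsmooth mappings by bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Jaramillo, Madiedo and S\'anchez-Gonz\'alez proved that a locally Lipschitz mapping between Finsler manifolds, with complete domain, is a covering map when its Clarke generalized differential is invertible and satisfies the Hadamard integral condition. We give a short, self-contained proof of this theorem. The global part is a bisection argument in the style of Goursat, in which two local inverses are glued across the middle of a box. It takes the place of both the lifting of paths and the continuous dependence of the lifts.
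\end{abstract}

\maketitle

\section{Introduction}

A local diffeomorphism $f:\Real^n\to\Real^n$ need be neither injective nor surjective. By a theorem that goes back to Hadamard \cite{Hadamard}, it is both as soon as
$$
\int_0^\infty \inf_{\|x\|\le t}\left\|[df(x)]^{-1}\right\|^{-1}dt=\infty .
$$
Versions for Banach spaces are due to John \cite{John} and Plastock \cite{Plastock}, who continue local inverses along lines. Pourciau \cite{Pourciau} treated locally Lipschitz mappings of $\Real^n$ by means of the Clarke generalized differential, and Gut\'u and Jaramillo \cite{GJ} treated local homeomorphisms of metric spaces. Building on these two papers, Jaramillo, Madiedo and S\'anchez-Gonz\'alez \cite[Theorem 4.3]{JMS} showed that the integral condition makes a locally Lipschitz mapping between Finsler manifolds a covering map. Their theorem was extended to infinite dimensions in \cite{GJM}, through pseudo-Jacobians and metric regularity. There are also variational approaches to global inversion. Katriel \cite{Katriel} uses a mountain pass theorem. For smooth mappings of Banach spaces with $[df(x)]^{-1}$ bounded, Ivanov and Zlateva \cite{IZ} use a variational principle in a space of continuous functions (see also \cite{HZ}).

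\smallskip

The aim of this note is to prove \cite[Theorem 4.3]{JMS}, with its original hypotheses, in a simpler way. The proof in \cite{JMS} estimates the generalized differential of the local inverses, converts this into a bound on Dini derivatives, and then quotes \cite[Theorem 4.6]{GJ}. The global work is done in \cite{GJ}. There, partial lifts of a path are controlled by a metric mean value inequality, and a maximal lift is shown to be defined on the whole interval. Nearby paths are then shown to have nearby lifts, by means of a finite chain of compatible local inverses.

We argue directly with continuous right inverses of $f$, or \emph{sections}, over coordinate boxes. Sections over the two halves of a box can be glued as soon as they agree at its center. Hence, if no section over a box passes through a given point, the same failure occurs over one of the halves, at a point which is not far away. Repeating this gives shrinking boxes and a sequence of points. The integral condition makes the sequence Cauchy, and the local inverse at its limit gives a contradiction. Beyond elementary topology, convexity and integration, the only result we use is Rademacher's theorem.

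The individual devices are classical. Subdivision arguments of this type go back to Cousin \cite{Cousin}, who used one to glue local solutions, and to Goursat \cite{Goursat}. Moving a point by summable steps is familiar from the proof of Ekeland's principle. Intervals are bisected in \cite[Section 3]{GJ}, for the purpose of proving mean value inequalities. Our local argument is that of Clarke \cite{Clarke1976}, and integrating the weight in the radial direction is the usual way to exploit Hadamard's condition. What appears to be new is the use of bisection to obtain the covering property itself. It relies on finite dimension, so we do not recover the more general results of \cite{GJ, GJM}.

\smallskip

Section 2 contains the definitions and a proof of the local inversion estimate that we need. Section 3 contains the bisection argument, which proves the covering theorem (Theorem \ref{main}).

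\section{Generalized differential and local inversion}

All manifolds are connected, Hausdorff, of class $C^1$, without boundary and of the same finite dimension $n\ge1$. A \emph{Finsler manifold} is a manifold $M$ with a continuous function on $TM$ whose restriction $\|\cdot\|_x$ to each tangent space $T_xM$ is a norm. The distance $d_M(u,v)$ is the infimum of the lengths $\int\|\gamma'(t)\|_{\gamma(t)}\,dt$ of the piecewise $C^1$ paths $\gamma$ from $u$ to $v$. It induces the topology of $M$, and $M$ is called \emph{complete} when $d_M$ is complete.

Given $x\in M$, take a chart $\varphi$ with $\varphi(x)=0$. We use $d\varphi(x)^{-1}\circ\varphi$ to identify a neighborhood of $x$ with a neighborhood of $0$ in the normed space $T_xM$, and we call this working \emph{in coordinates at $x$}. It is a standard fact that
\begin{equation}\label{chart}
\tfrac12\|u-v\|_x\le d_M(u,v)\le 2\|u-v\|_x \qquad\text{for all $u,v$ near $x$.}
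\end{equation}
Indeed, by continuity, the norms $\|\cdot\|_z$ are within a factor $2$ of $\|\cdot\|_x$ for $z$ in some coordinate ball $\|z\|_x\le3\rho$. Let $\|u\|_x,\|v\|_x<\rho$. The segment from $u$ to $v$ gives the upper bound. A path from $u$ to $v$ has length at least $\frac12\|u-v\|_x$ if it stays in the larger ball, and at least $\rho\ge\frac12\|u-v\|_x$ if it does not.

A mapping between manifolds is \emph{locally Lipschitz} if it is so in charts. The following notions are those of \cite{JMS}, written in our coordinates.

\begin{defn}
Let $f:M\to N$ be a locally Lipschitz mapping between Finsler manifolds. Its \textbf{Clarke generalized differential} at $x$ is the compact convex set of linear mappings $T_xM\to T_{f(x)}N$ given, in coordinates at $x$ and at $f(x)$, by
$$
\partial f(x)=\co\Big\{\lim_{i\to\infty}df(u_i):\ u_i\to x,\ f \text{ is differentiable at } u_i\Big\}.
$$
It has \textbf{maximal rank} if all its elements are invertible. Its \textbf{co-norm} is
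$$
c(x)=\inf\{\|Ah\|_{f(x)}:\ A\in\partial f(x),\ \|h\|_x=1\}.
$$
\end{defn}

By compactness, $c(x)>0$ when $\partial f(x)$ has maximal rank. The next statement is Clarke's inverse function theorem \cite{Clarke1976} with a crude constant. Any constant independent of $x$ would serve.

\begin{prop}\label{local}
Let $f:M\to N$ be a locally Lipschitz mapping between Finsler manifolds, and suppose that $\partial f(x)$ has maximal rank. Then $f$ maps an open neighborhood $U$ of $x$ homeomorphically onto an open subset of $N$, and
$$
c(x)\,d_M(u,v)\le 8\,d_N(f(u),f(v))\qquad\text{for all } u,v\in U.
$$
\end{prop}

\begin{proof}
We work in coordinates at $x$ and at $f(x)$. Let $\cA$ be the set of linear mappings at distance at most $c(x)/2$ from $\partial f(x)$ in the operator norm. It is compact and convex. Each $A\in\cA$ satisfies $\|Ah\|_{f(x)}\ge\frac12c(x)\|h\|_x$, and is therefore invertible.

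The differentials $df(u)$ are bounded near $x$, and their limit points as $u\to x$ lie in $\partial f(x)$. So there is an open coordinate ball $U$ about $x$ on which $f$ is Lipschitz and $df\in\cA$ wherever it exists. We take $U$ so small that \eqref{chart} holds on $U$ and its analogue for $N$ holds on $f(U)$. Then
\begin{equation}\label{mean}
f(u+h)-f(u)\in\cA h\qquad\text{whenever } u,\ u+h\in U.
\end{equation}
To see this, fix $h$. By the theorems of Rademacher and Fubini, for almost every such $u$ the left side equals $\int_0^1df(u+th)h\,dt$, which lies in the compact convex set $\cA h$. The remaining $u$ follow by continuity. Consequently, for $u,v\in U$,
$$
c(x)\,d_M(u,v)\le 2c(x)\|u-v\|_x\le4\|f(u)-f(v)\|_{f(x)}\le 8\,d_N(f(u),f(v)).
$$

In particular $f|_U$ is injective. That it is open follows from invariance of domain, or from the following direct argument. Fix an inner product on $T_{f(x)}N$, with norm $|\cdot|$, and let $K\subset U$ be any closed ball, with center $u_0$. For $y$ near $f(u_0)$, injectivity shows that $|y-f(\cdot)|$ is smaller at $u_0$ than anywhere on the boundary of $K$. Its minimum over $K$ is thus attained at an interior point $u$. Suppose that $w=y-f(u)\neq0$. The functionals $\langle w,A\,\cdot\,\rangle$, $A\in\cA$, form a compact convex set which misses $0$, so there is $h$ with $\langle w,Ah\rangle\ge1$ for all $A\in\cA$. By \eqref{mean},
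$$
|y-f(u+th)|^2\le|w|^2-2t+O(t^2)\qquad\text{as } t\downarrow0,
$$
contrary to minimality. Hence $f(K)$ is a neighborhood of $f(u_0)$.
\end{proof}

\section{Covering maps and bisection}

A continuous mapping $f:M\to N$ is a \emph{covering map} if $N$ is covered by open sets $V$ for which $f^{-1}(V)$ splits into disjoint open sets, each carried by $f$ homeomorphically onto $V$. A \emph{section over} $R\subset N$ is a continuous mapping $s:R\to M$ with $f(s(y))=y$ for all $y\in R$. It \emph{passes through} the points of $s(R)$. We first record two standard facts.

\begin{lem}\label{sections}
Let $f:M\to N$ be a local homeomorphism between manifolds.
\begin{itemize}
\item[(a)] Two sections over a connected set which agree at one point are equal.
\item[(b)] Suppose that $N$ is covered by connected open sets $V$ such that a section over $V$ passes through each point of $f^{-1}(V)$. Then $f$ is a surjective covering map.
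\end{itemize}
\end{lem}

\begin{proof}
(a) The set where they agree is closed by continuity, and open because $f$ is locally injective.

(b) A section $s$ over $V$ coincides near each point with a local inverse of $f$, so $s(V)$ is open. The sets $s(V)$ cover $f^{-1}(V)$, any two are equal or disjoint by (a), and $f$ maps each homeomorphically onto $V$. Moreover, each $V$ is contained in $f(M)$ or disjoint from it. Since $N$ is connected, $f(M)=N$.
\end{proof}

We can now prove the theorem of Jaramillo, Madiedo and S\'anchez-Gonz\'alez.

\begin{thm}[{\cite[Theorem 4.3]{JMS}}]\label{main}
Let $f:M\to N$ be a locally Lipschitz mapping between connected $C^1$ Finsler manifolds of dimension $n$. Suppose that $M$ is complete, that $\partial f(x)$ has maximal rank at every $x\in M$, and that for some $x_0\in M$ the function
$$
m(t)=\inf\{c(x):\ d_M(x_0,x)\le t\}\qquad\text{satisfies}\qquad\int_0^\infty m(t)\,dt=\infty .
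$$
Then $f$ is a covering map of $M$ onto $N$.
\end{thm}

\begin{proof}
By Proposition \ref{local}, $f$ is a local homeomorphism. Fix $y_0\in N$, coordinates at $y_0$, and a basis of $T_{y_0}N$. A \emph{box} is a product of $n$ nondegenerate compact intervals with respect to this basis. Let $Q$ be a box centered at $y_0$, so small that $d_N(y,z)\le2\|y-z\|_{y_0}$ on $Q$. Diameters and Lipschitz constants on $Q$ will refer to the norm $\|\cdot\|_{y_0}$. We show that a section over $Q$ passes through each point of $f^{-1}(Q)$. The theorem then follows from Lemma \ref{sections}(b), applied to the interiors of the boxes $Q$.

\medskip
\noindent\emph{Step 1. An estimate for sections.} Put
$$
r(x)=d_M(x_0,x),\qquad P(x)=\int_0^{r(x)}m(t+1)\,dt .
$$
The function $m$ is finite and nonincreasing, and its integral diverges. So $m$ is positive, and each set $\{P\le a\}$ lies in some ball $\{r\le T\}$, on which $c\ge m(T)$. Thus
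\begin{equation}\label{sublevel}
\inf\{c(x):\ P(x)\le a\}>0\qquad\text{for every } a\ge0.
\end{equation}
If $u$ and $v$ are within distance $1$ of $x$, then every $t$ between $r(u)$ and $r(v)$ satisfies $t+1\ge r(x)$, and hence $m(t+1)\le c(x)$. Together with Proposition \ref{local}, this gives
$$
|P(u)-P(v)|\le c(x)\,d_M(u,v)\le8\,d_N(f(u),f(v))\qquad\text{for all $u,v$ near $x$.}
$$
Let $s$ be a section over a convex set $R\subset Q$, and apply these inequalities at each point $x\in s(R)$. Since a locally $L$-Lipschitz mapping on a convex set is $L$-Lipschitz, we find that
\begin{equation}\label{lip}
\begin{gathered}
P\circ s\ \text{ is $16$-Lipschitz, and}\\
s\ \text{ is $(16/\delta)$-Lipschitz if } c\ge\delta>0 \text{ on } s(R).
\end{gathered}
\end{equation}

\medskip
\noindent\emph{Step 2. Bisection.} For a box $B\subset Q$ and a point $x\in f^{-1}(B)$, call the pair $(B,x)$ \emph{bad} if no section over $B$ passes through $x$. Suppose that there is a bad pair $(Q_1,x_1)$ with $Q_1=Q$.

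Given a bad pair $(Q_k,x_k)$, cut $Q_k$ into two closed halves $H$ and $H'$, named so that $f(x_k)\in H$. We use the $n$ coordinate directions in cyclic order for the successive cuts. The next bad pair is chosen as follows.
\begin{itemize}
\item If $(H,x_k)$ is bad, take $(Q_{k+1},x_{k+1})=(H,x_k)$.
\item Otherwise, let $s$ be a section over $H$ through $x_k$, let $z$ be the center of $Q_k$, and take $(Q_{k+1},x_{k+1})=(H',s(z))$. This pair is bad. Indeed, a section over $H'$ through $s(z)$ would agree with $s$ on the convex set $H\cap H'$, by Lemma \ref{sections}(a). The two would then form a section over $Q_k$ through $x_k$.
\end{itemize}
In both cases, $x_k$ and $x_{k+1}$ lie on a section $s_k$ over a convex set $R_k\subset Q_k$, namely $\{f(x_k)\}$ or $H$. Since $\diam Q_{k+n}=\frac12\diam Q_k$, the sum $D=\sum_k\diam Q_k$ is finite.

\medskip
\noindent\emph{Step 3. Passage to the limit.} By the first part of \eqref{lip}, $P$ varies by at most $16\diam Q_k$ on $s_k(R_k)$. Consecutive sets $s_k(R_k)$ meet, so $P\le P(x_1)+16D$ on all of them. By \eqref{sublevel}, there is $\delta>0$ such that $c\ge\delta$ on all of them. The second part of \eqref{lip} now gives
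$$
\sum_k d_M(x_k,x_{k+1})\le 16D/\delta<\infty .
$$
As $M$ is complete, $(x_k)$ converges to some $x\in M$. Let $U$ be the neighborhood of $x$ given by Proposition \ref{local}. The box $Q_k$ contains $f(x_k)$, which tends to $f(x)$, and $\diam Q_k\to0$. So $x_k\in U$ and $Q_k\subset f(U)$ for large $k$. But then $(f|_U)^{-1}$ restricts to a section over $Q_k$ through $x_k$, although $(Q_k,x_k)$ is bad. This contradiction completes the proof.
\end{proof}

A covering map between connected manifolds is injective on fundamental groups, and its number of sheets is the index of the image. As in \cite[Corollary 4.4]{JMS}, global inversion follows.

\begin{cor}
In the situation of Theorem \ref{main}, $f$ is a homeomorphism of $M$ onto $N$ if $N$ is simply connected, or if $\pi_1(M)$ and $\pi_1(N)$ are finite of the same order.
\end{cor}

\end{document}
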